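# The Sample Cost of Every Approximation Factor in Off-policy Value Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a bootstrapped objective can be far less accurate than the best function in its class. The ratio of the two errors is the approximation factor. Patterson et al. (2021) introduced a generalized projected Bellman error (PBE) with an auxiliary space $\mathcal H$, and asked which space and which objective should be used. We address this question by determining how many independent transitions any estimator needs to reach a given factor.

Let $N$ be the size of a Bellman-closed auxiliary space with known feature covariance, for example the number of states under a uniform weighting. If the discounted transition operator has norm $c<1$, the optimal factor for $N^{1-1/j}\ll n\ll N^{1-1/(j+1)}$ is exactly $(1-c^{2j})^{-1/2}$, and we obtain the minimax rate for every factor. If $c>1$, no finite factor is possible for $n\ll\sqrt N$. Between $N^{1/2}$ and $N^{2/3}$, the Bellman error is asymptotically optimal among all estimators, including its leading constant. In the $j$th range the optimal factor has order $1+\kappa/j$, where $\kappa$ bounds the resolvent. The upper bounds come from higher-order projected Bellman errors, which use an auxiliary space much larger than the data set.

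**Keywords:** Off-policy learning, Bellman error, Minimax lower bounds

## 1. Introduction

Value functions are usually learned in a class that does not contain the true values. In regression this is harmless, because least squares converges to the best function in the class. With bootstrapping the limit depends on the objective, and off-policy it can be arbitrarily poor. Choosing an objective therefore amounts to choosing how much the approximation error may be amplified.

### 1.1 A Short History of Approximation Factors

On-policy, the temporal difference (TD) fixed point has factor at most $(1-\gamma^2)^{-1/2}$ (Tsitsiklis and Van Roy, 1997, 1999). Off-policy its factor is unbounded (Kolter, 2011). The minimizer of the Bellman error (BE) always has a finite factor (Scherrer, 2010). However, the BE cannot be identified from features alone (Sutton and Barto, 2018, Section 11.6), and minimizing it from single transitions takes $\Omega(\sqrt N)$ samples on $N$ states (Duan et al., 2021).

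Two papers on optimal factors are closest to ours. Mou et al. (2020) show that the on-policy TD factor is minimax up to constants when $n\lesssim\sqrt N$, and note that a factor near one is possible when $n\gg N$. Amortila et al. (2023) find optimal off-policy factors with infinite data. Neither covers $\sqrt N\ll n\ll N$.

Other guarantees use further structure, such as on-policy trajectories (Duan and Wainwright, 2022), a model of occupancy ratios (van der Laan and Kallus, 2026), or realizability (Amortila et al., 2026).

### 1.2 Revisiting the Auxiliary Space

Patterson et al. (2021) connect TD and the BE by projecting the Bellman residual onto a space $\mathcal H$ that contains the value class $\mathcal F$. A larger $\mathcal H$ moves the objective towards the BE, but makes the auxiliary function harder to estimate. They leave this trade-off open.

We show that the auxiliary function need not be estimated accurately. Only a few inner products involving it matter, and these can be estimated until the size of $\mathcal H$ approaches $n^2$. A smaller $\mathcal H$ allows several auxiliary functions to be chained, which gives objectives with better guarantees than both TD and the BE.

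### 1.3 Contributions

1. For contractive weightings, we find the minimax rate for every approximation factor (Theorem 1).
2. Without contraction, we show that a finite factor costs $\sqrt N$ samples and that improving on the BE costs at least $N^{2/3}$. We also determine the order $j$ needed for each factor, up to a constant multiple (Theorem 2).
3. We give efficient estimators for the upper bounds, and extend them to nonlinear classes (Section 5).
4. We show that the Identifiable BE of Patterson et al. has an unbounded factor on problems where the BE has a bounded one (Section 6.3).

## 2. Problem Definition and Background

The state space is finite, of any size, with a weighting $d>0$. We write $\|\cdot\|$ and $\|\cdot\|_4$ for the $L^2(d)$ and $L^4(d)$ norms, and $|\cdot|$ for the Euclidean and spectral norms.

The learner sees $n$ independent transitions $Z=(S,R,\Gamma,S')$. Here $S\sim d$, and the reward $R\in[-1,1]$, discount $\Gamma\in[0,1]$ and next state $S'$ follow the target policy $\pi$. The weighting need not be stationary for $\pi$. Transitions from a behavior policy with bounded action ratios can be put in this form by rejection sampling. Define

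$$Pf(s)=\mathbb E[\Gamma f(S')\mid S=s],\quad r(s)=\mathbb E[R\mid S=s],\quad L=I-P,\quad v_\pi=L^{-1}r .$$

The approximation error is $\operatorname{app}(\mathcal F)=\min_{v\in\mathcal F}\|v-v_\pi\|$. A single constant $\beta\ge1$ bounds several quantities that will not affect the approximation factors we attain.

**Assumption 1 (Dynamics).** We have $\|P\|\le c$ and $\|L^{-1}\|\le\kappa$, where $c>0$ and $\kappa\ge1$. For all $f\ge0$, $\mathbb E[\Gamma f(S')]\le\beta\,\mathbb E f(S)$.

The constants $c$ and $\kappa$ are the two that appear in the value error bounds of Patterson et al. On-policy and emphatic weightings give $c<1$ under a constant discount. If $d$ is stationary for the behavior policy, $\|P\|^2$ is at most the largest action ratio, while $\kappa$ can be very large.

Let $\mathcal H$ be spanned by known features $\psi$. Write $\Psi\theta=\psi^\top\theta$, $\Psi^*f=\mathbb E[\psi(S)f(S)]$ and $\Sigma=\Psi^*\Psi$.

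**Assumption 2 (Auxiliary Space).** For all $h\in\mathcal H$, $r+Ph\in\mathcal H$. For all states $s$ and functions $f$,

$$|\psi(s)|^2\le N,\qquad \Lambda^{-1}I\preceq\Sigma\preceq I,\qquad \|\Psi\Psi^*f\|_4\le\beta\|f\|_4 .$$

We take $\Lambda=1$, that is, whitened features, unless stated otherwise.

Every problem with known $d$ satisfies Assumption 2, with $\psi(s)=e_s/\sqrt{d(s)}$ and $N=1/\min_s d(s)$. If $d$ is unknown but lies in $[1/(\Lambda N),1/N]$, we can take $\psi(s)=\sqrt N e_s$. The last condition also holds whenever $\|h\|_4\le\beta\|h\|$ on $\mathcal H$. The assumption thus covers dense features, for which $N$ is unrelated to the number of states.

**Assumption 3 (Value Class).** $\mathcal F=\{\Psi Uw:w\in\mathbb R^k\}$, where $U$ has $k\le\beta$ orthonormal columns $u_i$ with $\|\Psi u_i\|_4\le\beta$.

The class $\mathcal F$ need not contain $v_\pi$ or be closed under the Bellman operator.

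**Definition (Excess Error).** For $C>1$, let

$$\mathcal E_C(n,N)=\inf_{\hat v}\ \sup\ \Big[\big(\mathbb E\|\hat v-v_\pi\|^2\big)^{1/2}-C\operatorname{app}(\mathcal F)\Big]_+ .$$

The supremum is over problems satisfying Assumptions 1–3. The estimator may use $d$, $\psi$, $U$ and the constants, and may return a function outside $\mathcal F$.

## 3. The Cost of an Approximation Factor

Define the *rate of order $j$* and the condition number

$$\varepsilon_j(n,N)=\min\Big\{1,\Big(\frac1n+\frac{N^{j-1}}{n^j}\Big)^{1/2}\Big\},\qquad K=\Lambda(1+c)\kappa .$$

Reaching $\varepsilon_j\le\epsilon<1$ takes $n\asymp\epsilon^{-2}+N^{1-1/j}\epsilon^{-2/j}$ samples.

Constants in $\lesssim$ and $\gtrsim$ are independent of $n$ and $N$. Upper bounds hold for all $\beta$, $n$ and $N$. Lower bounds hold for all $n$, once $\beta$ and $N$ exceed thresholds that depend only on $(c,\kappa,C)$.

**Theorem 1 (Contractive Weightings).** *Let $c<1$, $\kappa=1/(1-c)$ and $C>1$. Let $j$ be the smallest positive integer with $(1-c^{2j})^{-1/2}\le C$. Then*

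$$\mathcal E_C(n,N)\asymp\varepsilon_j(n,N).$$

*The lower bound holds on-policy, with a uniform weighting and one feature.*

**Theorem 2 (Non-contractive Weightings).** *Let $c>1$ and $\kappa\ge3+1/(c-1)$.*

*(a) If $C\ge(K+K^{-1})/2$, then $\mathcal E_C\asymp\varepsilon_2$. An estimate of the BE minimizer attains this rate.*

*(b) Let $\zeta>0$. If $\kappa\ge\kappa_0(c,\zeta)$ and $C\le(1-\zeta)K/2$, then $\mathcal E_C\gtrsim\varepsilon_3$.*

*(c) For every $C>1$ there are integers $j_-,j_+\ge2$ with $\varepsilon_{j_-}\lesssim\mathcal E_C\lesssim\varepsilon_{j_+}$. Both are within a factor depending only on $c$ of*

$$1+\kappa\log\frac{C+1}{C-1}.$$

The best factors attainable with vanishing excess error are as follows. The $o(1)$ term is for $\kappa\to\infty$.

| Sample size | $c<1$ | $c>1$ |
|---|---|---|
| $1\ll n\ll N^{1/2}$ | $(1-c^2)^{-1/2}$, by TD | none finite |
| $N^{1/2}\ll n\ll N^{2/3}$ | $(1-c^4)^{-1/2}$ | $(1+o(1))K/2$, by the BE |
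| $N^{1-1/j}\ll n\ll N^{1-1/(j+1)}$, $j\ge2$ | $(1-c^{2j})^{-1/2}$ | $\Theta_c(1+\kappa/j)$ |

Sections 4 and 5 prove the upper bounds, and Section 6 the lower bounds.

## 4. Higher-order Projected Bellman Errors

Let

$$A(Z)=\psi(S)\big(\psi(S)-\Gamma\psi(S')\big)^\top,\qquad A=\mathbb EA(Z),\qquad b=\mathbb E[R\psi(S)] .$$

By Assumption 2, $L$ maps $\mathcal H$ bijectively to itself and $r\in\mathcal H$. Hence $v_\pi=\Psi\theta_\pi$ with $A\theta_\pi=b$. Moreover, $\Sigma^{-1/2}A\Sigma^{-1/2}$ represents the restriction of $L$ to $\mathcal H$ in an orthonormal basis. The singular values of $A$ therefore lie between $\sigma_-=1/(\Lambda\kappa)$ and $\sigma_+=1+c$. When $\Lambda=1$, we also have $|I-A|\le c$.

For a matrix $B$, consider the projected equation

$$U^\top B\,(b-AUw)=0,\qquad\text{and set }Q=I-BA. \tag{1}$$

**Lemma 3.** *If $|Q|\le\eta<1$, then (1) has a unique solution $w_B$, and*

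$$\|\Psi Uw_B-v_\pi\|\le\sqrt{\Lambda/(1-\eta^2)}\ \operatorname{app}(\mathcal F).$$

*Proof.* We use the Pythagorean argument of Tsitsiklis and Van Roy. The matrix $I-U^\top QU$ is invertible, so the solution is unique. For $e=Uw_B-\theta_\pi$, equation (1) says that $U^\top e=U^\top Qe$. Thus

$$|e|^2\le\eta^2|e|^2+\min_w|Uw-\theta_\pi|^2 .$$

Rearrange, and use $\Lambda^{-1/2}|\theta|\le\|\Psi\theta\|\le|\theta|$. ∎

We use two choices of $B$. The *order* of each is the degree of $Q$ in $A$ and $A^\top$.

**The forward equation of order $j$.** For $c<1$ and $\Lambda=1$, take $B=\sum_{i<j}(I-A)^i$. Then $Q=(I-A)^j$, and the factor is at most $(1-c^{2j})^{-1/2}$. This is the $j$-step TD equation, which we will estimate from one-step transitions.

**The Chebyshev PBE of order $2m$.** Without contraction, we apply Chebyshev acceleration (Golub and Varga, 1961) to $A^\top A$. With $T_m$ the Chebyshev polynomial, let

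$$q_m(t)=T_m\Big(\frac{\sigma_+^2+\sigma_-^2-2t}{\sigma_+^2-\sigma_-^2}\Big)\Big/T_m\Big(\frac{K^2+1}{K^2-1}\Big),\qquad p_m(t)=\frac{1-q_m(t)}t .$$

Since $q_m(0)=1$, $p_m$ is a polynomial of degree $m-1$. Take $B=p_m(A^\top A)A^\top$. Then $Q=q_m(A^\top A)$, and

$$|Q|\le\eta_m=\frac1{\cosh y_m},\qquad y_m=m\log\frac{K+1}{K-1}\ge\frac{2m}K .$$

By Lemma 3, the factor is at most

$$\sqrt\Lambda\coth y_m\le\sqrt\Lambda\Big(1+\frac K{2m}\Big). \tag{2}$$

This solution minimizes an objective. Let $\delta_v=R+\Gamma v(S')-v(S)$ and $g_v=\mathbb E[\delta_v\psi(S)]$, and define

$$J_m(v)=g_v^\top p_m(AA^\top)\,g_v .$$

For $v=\Psi\theta$ we have $g_v=A(\theta_\pi-\theta)$, so

$$J_m(v)=(\theta-\theta_\pi)^\top(I-Q)(\theta-\theta_\pi). \tag{3}$$

Take $\Lambda=1$. Then $J_1$ is a multiple of the generalized PBE, which equals the BE under Assumption 2, and (2) gives the factor $\coth y_1=(K+K^{-1})/2$. As $m$ grows, (3) shows that $J_m$ converges to the value error.

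## 5. Estimating the Objectives with Fewer Samples than Features

If the sampled feature vectors are linearly independent, an auxiliary function fitted to the data interpolates the TD errors. The empirical PBE is then the squared TD error, which is biased. We avoid this by estimating each occurrence of $A$ or $b$ from a different part of the data. Similar product statistics appear in Robins et al. (2008) and Kong and Valiant (2018).

Split the data into $j$ folds of size $n_0=\lfloor n/j\rfloor\ge1$. Call the vectors $\psi(S)$ and $\Gamma\psi(S')$ *legs*. An *end* is a sum of at most two terms $\alpha(Z)\xi(Z)$, where $\xi$ is a leg and $\alpha$ is a scalar with $\mathbb E\alpha^4\lesssim1$. Examples are $A(Z)u_i$, $A(Z)^\top u_i$ and $R\psi(S)$.

**Lemma 4 (Products Across Folds).** *Let $2\le l\le j$. Let $Y_1$ and $Y_l$ be ends, and let each of $Y_2,\dots,Y_{l-1}$ be $A(Z)$ or $A(Z)^\top$. Let $\bar Y_i$ be the average of $Y_i$ on fold $i$. Then $\bar Y_1^\top\bar Y_2\cdots\bar Y_l$ is unbiased for the product of the means, and its variance is $\lesssim1/n+N^{j-1}/n^j$.*

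*Proof.* Unbiasedness follows from independence. After expanding into at most $2^l$ terms, we may assume that each end is a single term $\alpha\xi$ and each middle factor is an outer product of two legs. Every leg satisfies

$$|\xi|^2\le N,\qquad\mathbb E\,\xi\xi^\top\preceq\beta I. \tag{4}$$

In particular, the mean of each middle factor has norm at most $\beta$.

We need two facts about fourth moments. First, Assumption 1 gives $\mathbb E(\xi^\top\theta)^4\le\beta\|\Psi\theta\|_4^4$. Second, if $\mathbb E\alpha^4\le1$, then $\|\Psi\,\mathbb E[\alpha\xi]\|_4\le\beta^2$.

To prove the second fact, write $\mathbb E[\alpha\xi]=\Psi^*f$. For $\xi=\psi(S)$, take $f=\mathbb E[\alpha\mid S]$, so that $\|f\|_4\le1$. For $\xi=\Gamma\psi(S')$, let $f$ represent the functional $e\mapsto\mathbb E[\alpha\Gamma e(S')]$ in $L^2(d)$. Hölder's inequality bounds this functional by $\beta^{3/4}\|e\|_{4/3}$, so $\|f\|_4\le\beta^{3/4}$. The last condition of Assumption 2 now gives the fact.

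Let $h(Z_1,\dots,Z_l)$ be the product evaluated on one sample from each fold, and let $h_I=\mathbb E[h\mid Z_i,\ i\in I]$. Two index tuples that agree exactly on $I$ have covariance $\operatorname{Var}h_I$. Such pairs form at most a fraction $n_0^{-|I|}$ of all pairs. The variance is therefore at most $\sum_{I\ne\emptyset}n_0^{-|I|}\,\mathbb Eh_I^2$.

For $I=\{i_1<\dots<i_p\}$, we can write

$$h_I=f_0(Z_{i_1})\,k_1(Z_{i_1},Z_{i_2})\cdots k_{p-1}(Z_{i_{p-1}},Z_{i_p})\,f_1(Z_{i_p}).$$

Each of $f_0,f_1$ is either the scalar $\alpha$ of an end, or has the form $\xi^\top\theta$. In the second case $\theta$ is the mean of an end multiplied by means of middle factors. Applying the two facts alternately gives $\mathbb Ef_0^4+\mathbb Ef_1^4\lesssim1$.

Each kernel has the form $k(Z,\tilde Z)=\xi(Z)^\top W\xi'(\tilde Z)$ with $|W|\lesssim1$. By (4), the expectation of $k^2$ over either argument is $\lesssim N$, uniformly in the other. By Schur's test, the integral operator with kernel $k^2$ has $L^2$ norm $\lesssim N$. Hence

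$$\mathbb Eh_I^2\lesssim N^{p-1}\big(\mathbb Ef_0^4\ \mathbb Ef_1^4\big)^{1/2}\lesssim N^{p-1}.$$

Finally, $N^{p-1}/n^p$ is geometric in $p$, so it is largest at $p=1$ or $p=j$. ∎

**Theorem 5 (Upper Bound).** *Take either equation of Section 4. Let $j$ be its order and $C$ the factor given by Lemma 3. There is an estimator $\hat v\in\mathcal F$ with*

$$\big(\mathbb E\|\hat v-v_\pi\|^2\big)^{1/2}\le C\operatorname{app}(\mathcal F)+O\big(\varepsilon_j(n,N)\big).$$

*Proof.* If $n<j$ or $\varepsilon_j=1$, return zero, whose error is at most $\kappa$. Otherwise write (1) as $(I-Q_U)w=z$, where $Q_U=U^\top QU$ and $z=U^\top Bb$.

Each entry of $Q_U$ and $z$ is a fixed linear combination of a constant, simple means, and products covered by Lemma 4. We thus obtain estimates $\hat Q$ and $\hat z$ with root mean squared error $O(\varepsilon_j)$. Clip the singular values of $\hat Q$ at $\eta$. This is the Frobenius projection onto a convex set containing $Q_U$, so it does not increase the error.

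For $\hat w=(I-\hat Q)^{-1}\hat z$,

$$|\hat w-w_B|\le\frac{|\hat z-z|+|\hat Q-Q_U|\,|w_B|}{1-\eta},\qquad|w_B|\le\frac{1+\eta}{1-\eta}\,|\theta_\pi|\lesssim1 .$$

Set $\hat v=\Psi U\hat w$ and apply Lemma 3. ∎

The products can be evaluated by matrix–vector passes over the folds, so for fixed $j$ and $k$ the cost is $O(n\dim\mathcal H)$. The Chebyshev estimator uses neither $d$ nor $\Sigma$. Its factor therefore remains $O(1+\kappa/m)$ under an unknown weighting with bounded $\Lambda$.

**Remark.** When $c<1$ and $\Lambda=1$, the closure of $\mathcal H$ can be dropped. The same proofs apply with $v_\pi$ replaced by the TD fixed point $v_{\mathcal H}=\Psi A^{-1}b$. This adds $(1+C)\|v_{\mathcal H}-v_\pi\|\le(1+C)(1-c^2)^{-1/2}\operatorname{app}(\mathcal H)$ to the bound.

Because $J_m$ is an objective, it also applies without linearity or convexity.

**Corollary 6 (Nonlinear Classes).** *Let $\mathcal F\subset\mathcal H$ be any finite class with $\|v\|_4\le\beta$ for all $v\in\mathcal F$. Given $\lceil8\log(|\mathcal F|/p)\rceil$ batches of $n\ge2m$ transitions, there is an estimator such that, with probability at least $1-p$,*

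$$\|\hat v-v_\pi\|\le\sqrt\Lambda\,(1+K/m)\operatorname{app}(\mathcal F)+O\big(\varepsilon_{2m}(n,N)^{1/2}\big).$$

*Proof.* The claim is trivial if $\varepsilon_{2m}=1$. Otherwise, estimate each $J_m(v)$ on each batch using Lemma 4, with ends $\delta_v\psi(S)$, and take medians across batches. By the inequalities of Chebyshev and Hoeffding, all medians are accurate to $O(\varepsilon_{2m})$ with probability at least $1-p$. Return the function with the smallest median. By (3),

$$(1-\eta_m)\|\hat v-v_\pi\|^2\le\Lambda(1+\eta_m)\operatorname{app}(\mathcal F)^2+O(\varepsilon_{2m}).$$

Finally, $\sqrt{(1+\eta_m)/(1-\eta_m)}=\coth(y_m/2)\le1+K/m$. ∎

## 6. Lower Bounds for All Estimators

### 6.1 From Small Problems to Large Ones

A *gadget* is a random problem with finitely many realizations. Its state space, weighting and single feature $x$ are fixed, and each realization has $\|P\|\le c$ and $\|L^{-1}\|\le\kappa$. Rewards may have any finite bound, since we can rescale the rewards and $x$ together.

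The gadget is *$j$-hiding* if negating all rewards leaves the law of $j$ transitions unchanged. Here the transitions come from one realization, and the law is averaged over realizations. The gadget *has ratio above $C$* if there are numbers $V>Ca$ such that $\|v_\pi\|\ge V$ and $\|v_\pi-x\|\le a$ in every realization.

The next lemma is a collision argument of the kind used in distribution testing (Raskhodnikova et al., 2009).

**Lemma 7.** *Let $j\ge0$. If a $j$-hiding gadget has ratio above $C$, then $\mathcal E_C\gtrsim\varepsilon_{j+1}$.*

*Proof.* Form the disjoint union of $M=\lfloor N\min_s d(s)\rfloor\asymp N$ independent realizations, each with mass $1/M$. Use the feature $x$ on every copy, and tabular $\mathcal H$. Assumptions 1–3 hold for large enough $\beta$.

Draw a uniform sign $\sigma$. Replace each reward $R$ by a random sign with mean $\sigma\tau R$, where $\tau=\tau_0\varepsilon_{j+1}$ and $\tau_0\le1/2$. If realization $i$ has value function $v_i$, the new value on that copy is $\sigma\tau v_i$. Thus $\operatorname{app}(\mathcal F)\le\tau a$.

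Fix $i$, and suppose that realization $i$ is revealed along with the data. Condition on which copy each sample falls in, and let $n_l$ count the samples in copy $l$. Given $\sigma$, the copies are independent.

A copy $l\ne i$ with $n_l\le j$ has the same law under both signs. Every other copy contributes at most $3n_l\tau^2$ to the KL divergence between the two signs. This follows by revealing its realization and original rewards, since $u\log\frac{1+u}{1-u}\le3u^2$ for $|u|\le1/2$. A sample shares its copy with at least $j$ others with probability at most $(n/M)^j$. The total divergence is therefore at most

$$3\tau^2\Big(\frac nM+n\min\{1,(n/M)^j\}\Big)=O(\tau_0^2).$$

The last step uses $\varepsilon_{j+1}^2\le\min\{1,2N^j/n^{j+1}\}$ for $n\le N$, and $\varepsilon_{j+1}^2\le2/n$ for $n>N$.

By Pinsker's inequality, the posterior mean of $\sigma$, given the data and realization $i$, has expected absolute value $O(\tau_0)$. The tower rule gives $\mathbb E\|\mathbb E[\sigma v_i\mid\text{data}]\|^2=O(\tau_0)$. Every estimator thus has average squared error at least

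$$\frac{\tau^2}M\sum_i\Big(\mathbb E\|v_i\|^2-\mathbb E\big\|\mathbb E[\sigma v_i\mid\text{data}]\big\|^2\Big)\ge\tau^2\big(V^2-O(\tau_0)\big).$$

Since $V>Ca$, a small constant $\tau_0$ gives excess error $\gtrsim\tau$ on some problem. ∎

The proof also applies to the two-function class $\{\tau x,-\tau x\}$.

### 6.2 Hiding the Reward behind $j$ Transitions

The next two gadgets split the sign of the reward across $j+1$ layers. The same parity device underlies the hidden hypermatching problem of Verbin and Yu (2011).

**Proposition 8.** *Let $0<\gamma<1$, $j\ge1$ and $C<(1-\gamma^{2j})^{-1/2}$. There is a $j$-hiding gadget with ratio above $C$, constant discount $\gamma$, and a uniform stationary weighting. In particular, $\|P\|=\gamma$ and $\|L^{-1}\|\le1/(1-\gamma)$.*

*Proof.* The states are $(t,y)$, with $0\le t<T$ and $y=(y_0,\dots,y_{T-1})\in\{\pm1\}^T$. For $j\le i<T$ and $i-j\le t<i$, draw independent uniform signs $\omega_{t,i}$. Set all other $\omega_{t,i}$ to one.

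From $(t,y)$ the process moves to $(t+1,(y_i\omega_{t,i})_i)$. From the last layer it moves to a uniform state of layer $0$. The uniform weighting is stationary. The reward at $(t,y)$ is $y_t\prod_{u<t}\omega_{u,t}$ for $t\ge j$, and zero otherwise.

Rewards after a restart have mean zero, so

$$v_\pi(t,y)=\sum_{i\ge\max(t,j)}\gamma^{i-t}y_i\prod_{u<t}\omega_{u,i}.$$

For $i\ge t+j$ the product equals one. Define $x(t,y)=\sum_{i\ge t+j}\gamma^{i-t}y_i$. The coordinates $y_i$ are orthonormal, so $\|v_\pi\|$ does not depend on $\omega$, and

$$\|v_\pi-x\|^2\le\frac{1-\gamma^{2j}}{1-\gamma^2},\qquad\|v_\pi\|^2\to\frac1{1-\gamma^2}\quad\text{as }T\to\infty .$$

The ratio is therefore above $C$ for large $T$.

Now condition on the starting states of $j$ samples. For each $i\ge j$, one of the layers $i-j,\dots,i$ contains none of them. If layer $i$ is sampled, choose such an unsampled layer $u<i$ and flip $\omega_{u,i}$. These flips preserve the law of $\omega$ and every observed transition, and they negate every observed reward. ∎

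**Proposition 9.** *For each $c>1$ there is $a_c>0$ such that, if $j\ge1$ and $1<C<a_c\kappa/j$, some $j$-hiding gadget has ratio above $C$.*

*Proof.* The states are $(t,y)$ with $0\le t\le\ell+j$ and $y=\pm1$. Before normalization, layer $t$ has mass $d_t=c^{2(\ell-t)}$ for $t\le\ell$ and mass one afterwards, split equally between the two signs.

The process advances one layer per step without discounting, and terminates after the last layer. The steps leaving layers $\ell,\dots,\ell+j-1$ multiply $y$ by independent uniform signs $\omega_1,\dots,\omega_j$. Other steps keep $y$. The only reward is $y\,\omega_1\cdots\omega_j$, paid on termination. As in Proposition 8, this gadget is $j$-hiding.

Set $x(t,y)=y$ for $t\le\ell$ and zero otherwise, and let $W=\sum_{t\le\ell}d_t$. Then $\|v_\pi\|^2/\|v_\pi-x\|^2=(W+j)/j$.

The operator $P$ shifts layers with weights $\sqrt{d_t/d_{t+1}}\le c$. The $(t,u)$ block of $L^{-1}$ has norm $\sqrt{d_t/d_u}$ for $t\le u$ and vanishes otherwise. With $w_c=c^2/(c^2-1)$, this gives

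$$\|L^{-1}\|^2\le\sum_{t\le u}\frac{d_t}{d_u}\le(W+j)(j+w_c). \tag{5}$$

Put $a_c=[(c^2+1)(1+w_c)]^{-1/2}$. Since $a_c\kappa>j$, the right side of (5) is at most $\kappa^2$ when $\ell=0$. Take the largest $\ell$ for which it is at most $\kappa^2$. Increasing $\ell$ by one multiplies $W+j$ by at most $c^2+1$, so $(W+j)/j\ge(a_c\kappa/j)^2$. ∎

### 6.3 Below and at the Bellman Error

We describe the remaining gadgets by *types*. Type $i$ has rational mass $d_i$, a feature value and a mean reward. It moves to type $i'$ with probability $p_{ii'}$, without discounting, and otherwise terminates, which we record as $\Gamma=0$ and $S'=S$. The graph of types is acyclic.

Split all types into states of one common mass, with transitions uniform over the target type. Then $\|P\|$ is the norm of the *type matrix* $G=(p_{ii'}\sqrt{d_i/d_{i'}})$, and $\|L^{-1}\|\le\max\{1,|(I-G)^{-1}|\}$.

Rewards are paid only on termination and equal $\pm R_0$, with probabilities chosen to give the mean reward $r(s)$. This is possible for large $R_0$ if $r$ vanishes on types that never terminate. The gadget is obtained by relabeling the states with a uniformly random permutation that preserves $x$.

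Let $\mathcal S_a=\{s:x(s)=a\}$. The *profile* of a state lists its outflow and inflow by feature value:

$$\varphi(s)=\Big(1;\ \big(\textstyle\sum_{t\in\mathcal S_{a'}}P(s,t)\big)_{a'};\ \big(\sum_{t\in\mathcal S_{a'}}P(t,s)\big)_{a'}\Big).$$

**Lemma 10.** *If $\sum_{s\in\mathcal S_a}r(s)=0$ for every $a$, the gadget is $1$-hiding. If $\sum_{s\in\mathcal S_a}r(s)\varphi(s)=0$ for every $a$, it is $2$-hiding.*

*Proof.* A move $s\to t$ has probability $d(s)P(s,t)$. Termination from $s$ with reward $\pm R_0$ has probability $\frac12d(s)\big(1-P\mathbf 1(s)\pm r(s)/R_0\big)$. The law of one sample is thus $\mu+\nu$, with $\mu$ affine in $P$ and $\nu$ linear in $r$. Negating rewards negates $\nu$. The first condition gives $\mathbb E\,r(s)=0$ over the relabeling, so $\mathbb E\nu=0$.

For two samples, it suffices to show in addition that $\mathbb E[r(s)P(t,t')]=0$ for all $s,t,t'$. There are no self-loops, so take $t\ne t'$. The expectation averages $r(s)P(t,t')$ over triples with given feature values and a given pattern of equalities. For the patterns $s=t$ and $s=t'$, the sums vanish by the second condition. The unrestricted sum vanishes by the first. The sum over distinct triples therefore vanishes too. ∎

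The next gadget uses unreachable states to mask reachable ones, an idea also found in Foster et al. (2022) and Jia et al. (2024).

**Proposition 11.** *Let $c>1$ and $\kappa\ge3+1/(c-1)$. For every $C$, some $1$-hiding gadget has ratio above $C$.*

*Proof.* Choose a rational $0<u\le\min\{1,c-1\}$ with $2+1/u\le\kappa$. Each level $t=0,\dots,T$ has feature $4^t$, a regular type of mass $16^{-t}$, and a decoy type of mass $u16^{-t}$. For $t<T$, these move to the next regular type with probabilities $(1-u)/4$ and $1/2$ respectively. Level $T$ terminates.

Each nonzero column of $G$ has the entries $1-u$ and $2\sqrt u$, and the columns have disjoint supports. Hence $|G|=1+u\le c$. Similarly $|G^i|\le(1+u)(1-u)^{i-1}$ for $i\ge1$, which gives $\|L^{-1}\|\le2+1/u$.

Below level $T$, $Lx$ equals $ux$ on regular types and $-x$ on decoys. Set $r=Lx$ there and $r=0$ on level $T$. The rewards sum to zero on each level, so Lemma 10 applies. All levels contribute equally to $\|x\|^2$, and therefore

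$$\|v_\pi-x\|=\|L^{-1}(x\mathbf 1_{\text{level }T})\|\le\kappa\|x\|/\sqrt{T+1}.$$

Taking $T$ large completes the proof. ∎

In this example $\mathbb E[\delta_{wx}\mid x]=-w\,x\mathbf 1_{\text{level }T}$. The Identifiable BE, which tests the residual against all functions of the feature, is thus minimized only at $w=0$, although $v_\pi$ is close to $x$. Its factor is unbounded, while that of the BE stays at most $(K+K^{-1})/2$.

**Proposition 12.** *Let $c>1$ and $\zeta>0$. For all large $\kappa$, some $2$-hiding gadget has ratio above $(1-\zeta)(1+c)\kappa/2$.*

This construction is longer and is given in Appendix A.

### 6.4 Completing the Proofs

*Proof of Theorem 1.* Theorem 5 with the forward equation gives the upper bound. If $j\ge2$, then $C<(1-c^{2(j-1)})^{-1/2}$. Proposition 8 then gives a $(j-1)$-hiding gadget with ratio above $C$, and Lemma 7 applies. If $j=1$, apply Lemma 7 to a one-state problem with $v_\pi=x\ne0$, which is $0$-hiding. ∎

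*Proof of Theorem 2.* Part (a) follows from Theorem 5 with $m=1$, together with Proposition 11 and Lemma 7. Part (b) follows from Proposition 12 and Lemma 7.

For part (c), write $\lambda=\log\frac{C+1}{C-1}$. We have $\coth y_m\le C$ once $y_m\ge\lambda/2$, so Theorem 5 allows $j_+=2\lceil K\lambda/4\rceil$. Proposition 11 always allows $j_-\ge2$.

**Case 1:** $C\ge2$. Then $\lambda\le4/C$, and Proposition 9 allows $j_-\ge a_c\kappa/C\ge a_c\kappa\lambda/4$.

**Case 2:** $C<2$. Proposition 8 with $\gamma=1-1/\kappa$ allows $j_-\ge\frac\kappa4\log\frac{C^2}{C^2-1}$, because $\log(1/\gamma)\le2/\kappa$. On $(1,2]$, this logarithm is at least a universal positive constant times $\lambda$. ∎

## 7. Extending to Behavior Trajectories

A trajectory provides consecutive transitions, so multi-step importance sampling can reach any order at a cost exponential in that order. For large $\kappa$ this is of little help. Until the sample size is nearly linear in the number of states, the factor of the BE can be improved by at most a logarithm.

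**Proposition 13.** *For each $c>1$ there is a constant $A_c$ with the following property. Let $n\ge2$ and $\kappa\ge A_c\log n$. There is a family of two-action problems with constants $(c,\kappa)$, $O(n\log(n\kappa))$ states, $|v_\pi|\le1$ and action ratios at most $2c^2$, in which $d$ is stationary for the behavior policy. For every estimator that sees $n$ consecutive behavior steps, some problem in the family has, with probability at least $1/3$,*

$$\|\hat v-v_\pi\|\ge\max\Big\{\frac12,\ \frac{\kappa}{A_c\log n}\operatorname{app}(\mathcal F)\Big\}.$$

*Proof.* Take $n$ independent copies of the gadget of Proposition 9, with $j=\lceil\log(3en)/\log(3/2)\rceil$. Multiply all rewards by a uniform sign $\sigma$. The behavior policy takes the target action with probability $p=1/(2c^2)$. The other action has zero reward. After that action, or after termination, the process restarts from the distribution proportional to $d-p\,dP\ge0$. This makes $d$ stationary. The sequence of copies, layers and actions does not depend on the hidden signs.

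The trajectory has at most $n$ excursions, each in a uniformly random copy. The number $X$ of target actions in an excursion satisfies $\Pr(X\ge i)\le2^{-i}$, so $\mathbb E(3/2)^X\le2$. The total $X'$ in a given copy thus satisfies $\mathbb E(3/2)^{X'}\le(1+1/n)^n\le e$. By Markov's inequality and a union bound, every copy has $X'\le j$ with probability at least $2/3$.

On this event, flipping an unused sign in each copy that paid a reward shows that the data have the same law for both values of $\sigma$. Since $v_\pi=\sigma x$ on the support of $x$, the error is at least $\|x\|$ with probability at least $1/3$. For large $A_c$ we have $W\ge j$. Then $\|x\|^2\ge1/2$ and $\|x\|\ge a_c\kappa\operatorname{app}(\mathcal F)/(\sqrt2\,j)$. ∎

## 8. Conclusion

In the worst case, the right objective depends on how the sample size compares with the size of the auxiliary space. TD is optimal below $\sqrt N$ samples for contractive weightings, and nothing has a bounded factor there for $c>1$. The BE becomes available at $\sqrt N$ and is asymptotically optimal off-policy until $N^{2/3}$. Higher-order objectives improve on both after that.

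The exact factors require whitened auxiliary features, and all our upper bounds require a well-conditioned feature covariance. The constants in the rates may grow exponentially with the order. We see two natural next questions.

**What are the exact off-policy factors beyond the BE?** We have determined their order for fixed $c>1$, but not their constants or the behavior at $c=1$.

**Is there a similar hierarchy for control?** Our higher-order objectives use the linearity of the Bellman operator, which the optimality operator lacks.

## Appendix A. Proof of Proposition 12

We combine a block where the BE overstates the value error with blocks where it understates it. We then repair the profile conditions of Lemma 10 at negligible cost.

By decreasing $c$ and $\kappa$ slightly, we may assume that $c>1$ is rational and $\kappa$ is an integer. Fix a large integer $\ell$. Masses are unnormalized, and constants in $O(\cdot)$ depend only on $c$ and $\ell$.

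**Step 1: a block with large residuals.** Take a chain of types $t=1,\dots,\ell$ with masses $(2c)^{-2t}$ and features $(-2c)^t$. Each type but the last advances with probability $1/2$. The type matrix is a shift with weight $c$, and its resolvent has norm $O(1)$.

We have $Lx=(1+c)x$, except at the last type, where $Lx=x$. Set $r=-Lx$, so that $v_\pi=-x$. Each type has $d\,x^2=1$, so the block contributes $4\ell$ to $\|v_\pi-x\|^2$. Let $\mathcal V$ be its set of feature values.

**Step 2: blocks with small residuals.** Let $q_t=\min\{1,c^{2t}\kappa^{-2}\}$, and let $T=O(\log\kappa)$ be the first index with $q_T=1$. Consider a chain of types $0,\dots,T$ in which type $t$ terminates with probability $q_t$ and otherwise advances. Choose the masses so that

$$d_{t+1}(q_{t+1}-\kappa^{-2})=d_tq_t(1-q_t). \tag{6}$$

The squared weights of this shift are $(1-q_t)(q_{t+1}-\kappa^{-2})/q_t\le c^2$. The inflow in each profile is also at most $c^2$.

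We have $L\mathbf 1=q$. Equation (6) and $q_0=\kappa^{-2}$ give $L^*L\mathbf 1=\kappa^{-2}\mathbf 1$, where $L^*$ is the adjoint in $L^2(d)$. The matrix $(L^*L)^{-1}$ has nonnegative entries and the positive eigenvector $\mathbf 1$, so its spectral radius is $\kappa^2$. Therefore

$$\|L^{-1}\|=\kappa,\qquad\|\mathbf 1\|=\kappa\|q\| .$$

Equation (6) also gives $d_{t+1}q_{t+1}\le d_tq_t/(1-\kappa^{-2}/q_{t+1})$. The product of these denominators is bounded below by a positive constant, and $d_0q_0\le\kappa^{-2}\|\mathbf 1\|^2=\|q\|^2$. Hence

$$\sum_td_tq_t=O(\|q\|^2\log\kappa). \tag{7}$$

For each $a\in\mathcal V$, add a copy of this chain with constant feature $a$ and $r=Lx$, so that $v_\pi=x$. Scale its masses so that $\sum d\,(Lx)^2$ equals $d\,(Lx)^2$ for the type with feature $a$ in Step 1. These copies contribute at least $\kappa^2(\ell-1)(1+c)^2$ to $\|v_\pi\|^2$.

**Step 3: the remaining imbalance.** Let $D=4(2c)^\ell$ and $\mathcal W=\mathcal V\cup(-\mathcal V)\cup\{D,-D\}$. Write profiles as $(\varphi_0;(o_z)_{z\in\mathcal W};(i_z)_{z\in\mathcal V})$, omitting coordinates that vanish. For $a\in\mathcal V$, let $\Delta_a=\sum d\,r\,\varphi$, summed over the types built so far with feature $a$. By (7), $|\Delta_a|=O(\log\kappa)$.

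At a state with feature $a$, we have $Lx=a-\sum_zz\,o_z$. The scaling in Step 2 makes $\sum d\,r\,Lx=0$ over these states. Thus $\Delta_a$ lies in the subspace

$$\mathcal Z_a=\Big\{\varphi:\ a\varphi_0=\sum_zz\,o_z\Big\}.$$

For a small constant $\iota>0$, consider the vectors in $\mathcal Z_a$ with $\varphi_0=1$, $o_z>0$, $\sum_zo_z<1$ and $0<i_z<\iota$. Since $|a|\le D/4$, they form a nonempty open subset of the slice $\varphi_0=1$. They therefore contain a rational basis of $\mathcal Z_a$, which we fix independently of $\kappa$.

**Step 4: the repair.** We add three kinds of types.

- *Sinks.* For each $z\in\mathcal W$, add a deterministic chain of types $t=0,\dots,\ell'$ with feature $z$ and masses $M_0\kappa c^{-2t}$, where $M_0$ is a large integer constant. Follow it by two types with feature zero and mass $M_0\kappa c^{-2\ell'}$. The last terminates with mean reward $z$, and the other rewards are zero. By (5) with $j=2$, we can choose $\ell'$ so that $c^{\ell'}\asymp\kappa$ and the resolvent has norm at most $\kappa/4$.

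- *Neutral types.* For each $a\in\mathcal V$ and each basis vector of $\mathcal Z_a$, add a type with feature $a$ and mass $\kappa$. It moves to the start of sink $z$ with probability $o_z$, and so terminates with positive probability.

- *Feeders.* For each neutral type and each $z\in\mathcal V$, add a type with feature $z$, mass $2i_z\kappa$ and zero mean reward. It moves to the neutral type with probability $1/2$. With probability $|z-a/2|/D\le3/8$, it moves to the start of the sink with feature $D\operatorname{sign}(z-a/2)$.

Each neutral type has its basis vector as its profile, and $Lx=0$ on neutral types and feeders. Choose the mean rewards of the neutral types to cancel each $\Delta_a$. These rewards are $O(\kappa^{-1}\log\kappa)$.

At feature zero, the rewarded types have equal masses and equal profiles. Their rewards sum to zero because $\mathcal W$ is symmetric. No other feature value carries a reward. By Lemma 10, the gadget is $2$-hiding.

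**Step 5: norms and errors.** For small $\iota$ and large $M_0$, the rows of the type matrix belonging to neutral types and feeders have Frobenius norm at most one. They use different columns from the rows of the sinks, so $\|P\|\le c$.

The repair is block triangular, and its block on neutral types and feeders squares to zero. Its resolvent therefore has norm at most $2+2(\kappa/4)+\kappa/4$, which is at most $\kappa$ for $\kappa\ge8$.

On a neutral type, $v_\pi-x$ equals its mean reward, and on its feeders it equals half of that. These types contribute $O(\kappa^{-1}\log^2\kappa)$ to $\|v_\pi-x\|^2$. In the sinks, $v_\pi=x$ except on the zero-feature types, which contribute $O(\kappa^{-1})$. Altogether,

$$\frac{\|v_\pi\|^2}{\|v_\pi-x\|^2}\ge\frac{\kappa^2(\ell-1)(1+c)^2}{4\ell+O(\kappa^{-1}\log^2\kappa)} .$$

Taking $\ell$ large and then $\kappa$ large proves the proposition. ∎
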